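# A single grid orientation of optimal order for convex location problems with algebraic data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Carrizosa and Puerto proved that the solutions of a planar single-facility location problem restricted to a grid of mesh $\delta$ accumulate at optimal points, with an error bound that is at best of order $\delta$. We consider such problems in $\mathbb R^d$, $d\ge2$, with a convex feasible set having interior points. There is one orientation of the cubic grid for which every semialgebraic problem with algebraic coefficients has error $O(\delta^{d/\lambda})$, for all small meshes and all origins. Here $\lambda\le d$ is the volume exponent of the level sets, the constant depends on the problem, and the error vanishes if $\lambda=0$. No point set of the same density attains a better order uniformly in its origin, and almost every orientation fails to attain this one. The result extends to any countable family of problems whose level sets have eccentricity of power type.

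**Keywords:** Location; Discretization; Rate of convergence; Badly approximable lattices

## 1. Introduction

This paper concerns the loss incurred when a facility must be placed at a node of a grid. The continuous problem is

$$
\text{(P)}\qquad \min\ F(x)=\phi(\gamma_1(x-a_1),\dots,\gamma_n(x-a_n))\quad\text{s.t. } x\in X .
$$

The demand points $a_i$ lie in $\mathbb R^d$, $d\ge2$. Each $\gamma_i$ is the gauge of a compact convex set with $0$ in its interior, $\phi$ is a norm that is nondecreasing on $\mathbb R^n_+$, and $X$ is closed and convex with nonempty interior. Thus $F$ is convex and has compact level sets. We write $v(\mathrm P)$ for the optimal value, $S$ for the optimal set, and $(\mathrm P_\delta)$ for the restriction of (P) to a grid of mesh $\delta$.

For $d=2$, Carrizosa and Puerto (1995, Theorems 3 and 4) show that the solutions of $(\mathrm P_\delta)$ accumulate only in $S$, and that $v(\mathrm P_\delta)-v(\mathrm P)\le U\rho_\delta$. Here $U$ is a Lipschitz constant and $\rho_\delta$ is the largest distance from a feasible point to the feasible nodes. Their bound is therefore never of smaller order than $\delta$.

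We replace it by a bound in terms of volume. Put

$$
K_t=\{x\in X:F(x)\le v(\mathrm P)+t\},\qquad \Psi(\delta)=\inf\{t>0:\operatorname{vol}K_t\ge\delta^d\}.
$$

No point set of density $\delta^{-d}$ has error below $\Psi(\delta)$ uniformly in its origin (Theorem 2). Our main result (Theorem 3) is that a suitably oriented cubic grid has error at most $\Psi(C\delta)$, for all small $\delta$ and all origins. One orientation serves any prescribed countable family of problems for which the ratio of diameter to width of $K_t$ behaves like a power of $t$. The constant $C$ depends on the problem and the orientation.

Two comments on its scope are in order.

(i) The family may consist of all semialgebraic problems with algebraic coefficients (Theorem 4). For such data this covers the Weber, minimax and cent-dian problems with any mixture of polyhedral gauges and $\ell_p$ norms, $p$ rational. The order obtained is strictly better than $\delta$ unless the minimum is sharp, in which case $\delta$ is the true order.

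(ii) Neither countability nor the condition on $K_t$ can be omitted, and a random orientation almost surely fails (Section 6).

The closest earlier estimate we know is that of Bárány (2007): a randomly rotated and translated copy of $\mathbb Z^d$ misses a convex body $K$ with probability at most $c(d)/\operatorname{vol}K$. It gives the bound $\Psi(C\delta)$ with high probability for one problem and one mesh. Reis and Rothvoss (2023) and Letwin, Reis and Rothvoss (2026) estimate the covering radius of a given body and a given lattice through volumes of projections. Harbuzova, Ordentlich and Polyanskiy (2026) point out that no lattice suits all quadratic objectives.

Choosing one lattice for infinitely many shapes is a Diophantine question. For the shapes generated by one diagonalizable flow, see Kleinbock and Margulis (1996). Countably many flows are covered by the work of Schmidt (1966) for $d=2$ and of An, Guan and Kleinbock (2015) for $d=3$. The flows associated with weighted badly approximable vectors are treated by Badziahin, Pollington and Velani (2011), Beresnevich (2015), and Beresnevich, Nesharim and Yang (2021). Our Theorem 1 allows any dimension, any weights, and principal axes that change arbitrarily from one shape to the next. We know of no earlier result of this generality. For lacunary sequences acting on tori, see Peres and Schlag (2010) and Broderick, Fishman and Kleinbock (2011).

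The proof borrows two ideas. Quantitative nondivergence is applied after an auxiliary diagonal map, as in Beresnevich (2015) and Beresnevich, Nesharim and Yang (2021). Nested cubes are selected by a potential, as in Fishman, Simmons and Urbański (2018).

## 2. The lattice $L_\delta$

Given an origin $x^1\in\mathbb R^d$, an orientation $R\in SO(d)$ and $\delta>0$, let

$$
L_\delta=x^1+\delta R\mathbb Z^d .
$$

For $d=2$ this is the grid of Carrizosa and Puerto with square cells.

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and on its exterior powers, and $\|\cdot\|$ for the operator norm. The length of a shortest nonzero vector of a lattice $\Gamma$ is $\operatorname{sv}(\Gamma)$. Matrices act on exterior products factor by factor. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

Let $W$ be the set of nonzero products $z_1\wedge\dots\wedge z_r$ with $z_i\in\mathbb Z^d$ and $1\le r\le d-1$. Every $w\in W$ has $|w|\ge1$.

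Three known properties will be needed. The first two follow from Minkowski's first and second theorems.

**Property 1.** *If $h$ is invertible and $w\in W$ has $r$ factors, then $\operatorname{sv}(h\mathbb Z^d)\le\sqrt d\,|hw|^{1/r}$.*

**Property 2.** *For each $\sigma>0$ there is $\mu=\mu(d,\sigma)$ such that every closed ball of radius $\mu$ meets every lattice $\Gamma$ of determinant $1$ with $\operatorname{sv}(\Gamma)\ge\sigma$.*

The third is the quantitative nondivergence theorem of Kleinbock and Margulis (1998, Theorem 5.2) in the case of polynomial maps. That polynomials in several variables satisfy its growth hypothesis is shown in Bernik, Kleinbock and Margulis (2001, Section 3).

**Property 3.** *Given $d$ and $m$, there are $C,\alpha>0$ with the following property. Let $h:\mathbb R^m\to GL_d(\mathbb R)$ have polynomial entries of degree at most $d$, and let $J$ be a closed cube. If $\max_J|\det h|\ge1$ and $\max_{p\in J}|h(p)w|\ge1$ for all $w\in W$, then*

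$$
\operatorname{vol}\{p\in J:\operatorname{sv}(h(p)\mathbb Z^d)\le\varepsilon\}\le C\varepsilon^\alpha\operatorname{vol}J\qquad\text{for all }\varepsilon>0 .
$$

## 3. An extension of badly approximable directions to lacunary families

For $g\in SL_d(\mathbb R)$ let

$$
\kappa(g)=\|g\|\,\|g^{-1}\|,\qquad \tau(g)=\lfloor\log_2\kappa(g)\rfloor .
$$

A set $\mathcal G\subset SL_d(\mathbb R)$ is called *lacunary* if, for some $N$, each value of $\tau$ is taken by at most $N$ of its members. We look for rotations $R$ such that $\operatorname{sv}(gR\mathbb Z^d)$ is bounded away from zero on $\mathcal G$.

Let $m=d(d-1)/2$, and fix a nonempty open set $O\subset SO(d)$ and $R_0\in O$. For $p\in\mathbb R^m$, let $Z(p)$ be the skew-symmetric matrix whose entries above the diagonal are the coordinates of $r_0p$. Put

$$
R(p)=R_0(I+Z(p))(I-Z(p))^{-1},\qquad q(p)=\det(I-Z(p))\ge1 .
$$

The map $p\mapsto R(p)$ is a diffeomorphism onto an open subset of $SO(d)$, and $q(p)R(p)$ is polynomial of degree at most $d$. We take $r_0>0$ so small that $J_0=[0,1]^m$ is mapped into $O$. In this section, $c$ and $C$ denote positive constants depending only on $d$ and this parametrization.

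A *cube of generation $k$* is a closed dyadic subcube of $J_0$ of side $2^{-k}$. For such a cube $J$, define

$$
M(g,J)=\inf_{w\in W}\ \max_{p\in J}|gR(p)w| .
$$

With $\eta=1/(4d^2)$, we say that $J$ is *$g$-bad* if $M(g,J)<2^{\eta(\tau(g)-k)}$.

**Lemma 1.** *$M(g,J_0)\ge c\,\kappa(g)^{1/d}$ for all $g\in SL_d(\mathbb R)$.*

**Proof.** Let $s_1\ge\dots\ge s_d$ be the singular values of $g$, and let $1\le r\le d-1$. Since $s_1\cdots s_d=1$,

$$
(s_1\cdots s_r)^d=\prod_{i\le r<j}\frac{s_i}{s_j}\ge\kappa(g).
$$

Hence, if $\omega_0$ is the product of the first $r$ right singular vectors, every $r$-vector $\omega$ satisfies $|g\omega|\ge\kappa(g)^{1/d}|\langle\omega,\omega_0\rangle|$.

The function $(\omega,\omega_0)\mapsto\max_{p\in J_0}|\langle R(p)\omega,\omega_0\rangle|$ is continuous on the compact set of pairs of decomposable unit $r$-vectors. If it had a zero, the analytic function $R\mapsto\langle R\omega,\omega_0\rangle$ would vanish on an open subset of $SO(d)$, and so everywhere. This is impossible, because some rotation takes $\omega$ to $\pm\omega_0$. The function therefore has a positive minimum, and the lemma follows from $|w|\ge1$. □

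An $r$-vector $\omega$ is a combination of the standard basis elements $e_I$, $I\subset\{1,\dots,d\}$. Write

$$
\omega=\omega_{00}+\omega_{10}+\omega_{01}+\omega_{11},
$$

where the first subscript indicates whether $1\in I$ and the second whether $d\in I$. The next lemma is the familiar negative correlation inequality for determinants.

**Lemma 2.** *If $\omega$ is decomposable, then $|\omega_{00}|\,|\omega_{11}|\le|\omega_{10}|\,|\omega_{01}|$.*

**Proof.** Assume $|\omega|=1$, and let $\Pi$ be the orthogonal projection onto the subspace represented by $\omega$. Contracting $\omega$ with $e_1$, with $e_d$, and with both gives

$$
|\omega_{10}|^2+|\omega_{11}|^2=|\Pi e_1|^2,\quad |\omega_{01}|^2+|\omega_{11}|^2=|\Pi e_d|^2,\quad |\omega_{11}|=|\Pi e_1\wedge\Pi e_d| .
$$

Thus $|\omega_{11}|^2|\omega|^2\le(|\omega_{10}|^2+|\omega_{11}|^2)(|\omega_{01}|^2+|\omega_{11}|^2)$. Now expand $|\omega|^2$ as the sum of four squares and cancel. □

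The main step is to show that bad cubes are rare.

**Lemma 3.** *There are $C_0>0$ and $\vartheta\in(0,1]$ with the following property. Let $g\in SL_d(\mathbb R)$, let $\ell$ be an integer with $1\le\ell\le\tau(g)$, and let $J'\subset J_0$ be a dyadic cube with*

$$
M(g,J')\ge2^{\ell/(2d)} . \tag{1}
$$

*Then the $g$-bad cubes of generation $\tau(g)-\ell$ contained in $J'$ have total volume at most $C_02^{-\vartheta\ell}\operatorname{vol}J'$.*

**Proof.** Multiplying $g$ on the left by a rotation changes neither $M$ nor $\tau$. So we may assume $g=aQ$, with $Q\in SO(d)$ and $a=\operatorname{diag}(s_1,\dots,s_d)$, $s_1\ge\dots\ge s_d>0$. Put $\kappa=\kappa(g)=s_1/s_d$, $k=\tau(g)-\ell$, $T=2^{\ell/(2d)}$, and

$$
b_1=T^{1/d}\operatorname{diag}(T^{-1},1,\dots,1),\qquad b_2=T^{-1/d}\operatorname{diag}(1,\dots,1,T).
$$

Both matrices have determinant $1$. Each multiplies $e_I$, $1\le|I|\le d-1$, by a factor in $[T^{-1},T]$. The factor is at most $T^{-1/d}=2^{-2\eta\ell}$ for $b_1$ when $1\in I$, and for $b_2$ when $d\notin I$.

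Let $J$ be a $g$-bad cube of generation $k$. Choose $w\in W$, with $r$ factors, such that $\omega(p)=gR(p)w$ satisfies

$$
H:=\max_{J}|\omega|<2^{\eta\ell}.
$$

The map $q^r\omega$ is polynomial of degree at most $d^2$ and is bounded by $CH$ on $J$. By rescaling $J$ to the unit cube and using the equivalence of norms on such polynomials, its first derivatives are bounded by $C2^kH$ on $J$. Since $q\ge1$ is a fixed polynomial, the same holds for the first derivatives of $\omega$.

Fix $p\in J$. Let $E_{ij}$ be the matrix units and $Y=E_{1d}-E_{d1}$. As $Q^{-1}YQ$ is skew-symmetric, there is $\xi\in\mathbb R^m$ with $|\xi|\le C$ and $\partial_\xi R(p)=Q^{-1}YQ\,R(p)$. Then

$$
\partial_\xi\omega=(aYa^{-1})\cdot\omega=\kappa\,E_{1d}\cdot\omega-\kappa^{-1}E_{d1}\cdot\omega ,
$$

where the dot denotes the action as a derivation. We have $|E_{1d}\cdot\omega|=|\omega_{01}|$, $|E_{d1}\cdot\omega|\le H$ and $\kappa\ge2^{k+\ell}$. Therefore, at $p$,

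$$
|\omega_{01}|\le C2^{-\ell}H .
$$

Lemma 2 now gives $\min\{|\omega_{00}|,|\omega_{11}|\}\le C2^{-\ell/2}H$.

If this minimum is $|\omega_{00}|$, the part of $\omega$ with $1\notin I$ has norm at most $C2^{-\ell/2}H$, and we take $i=1$. Otherwise the part with $d\in I$ satisfies this bound, and we take $i=2$. In both cases, since $T2^{-\ell/2}\le2^{-\ell/4}\le2^{-2\eta\ell}$,

$$
|b_i\omega(p)|\le2^{-2\eta\ell}H+CT2^{-\ell/2}H\le C2^{-\eta\ell}.
$$

Put $h_i(p)=q(p)\,b_igR(p)$. By Property 1 and the boundedness of $q$ on $J_0$, every point $p$ of every $g$-bad cube of generation $k$ satisfies

$$
\min_{i=1,2}\operatorname{sv}(h_i(p)\mathbb Z^d)\le C2^{-\eta\ell/d}.
$$

On the other hand, $\det h_i\ge1$, and (1) gives $\max_{J'}|h_iw'|\ge T^{-1}M(g,J')\ge1$ for all $w'\in W$. Property 3, applied to $h_1$ and $h_2$ on $J'$, proves the lemma with $\vartheta=\min\{1,\alpha\eta/d\}$. □

**Theorem 1.** *Let $\mathcal G_1,\mathcal G_2,\dots$ be lacunary subsets of $SL_d(\mathbb R)$. Then*

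$$
\Omega=\Big\{R\in SO(d):\ \inf_{g\in\mathcal G_j}\operatorname{sv}(gR\mathbb Z^d)>0\ \text{ for every } j\Big\}
$$

*meets every nonempty open subset of $SO(d)$ in a set of Hausdorff dimension $d(d-1)/2$.*

**Proof.** Let $\Omega'=\{p\in J_0:R(p)\in\Omega\}$, and fix $s$ with $m-\vartheta/(4d)<s<m$. Since $O$ is arbitrary and the parametrization is bi-Lipschitz on $J_0$, it suffices to show that the $s$-dimensional Hausdorff measure of $\Omega'$ is not zero. Suppose that it is zero. We shall construct cubes $J_0\supset J_1\supset\cdots$, with $J_k$ of generation $k$, while *marking* cubes that must be avoided.

*Initial marks.* Cover $\Omega'$ by countably many balls of diameter at most $1$. For a ball of diameter $D$, take the generation whose side lies in $[D,2D)$, and mark the at most $3^m$ cubes of that generation which meet the ball. The cover can be chosen so that the $s$-th powers of the sides of these cubes have sum less than $1/2$.

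*Later marks.* Let $\varepsilon=1-2^{s-m}$, and let $N_j$ be a lacunarity constant for $\mathcal G_j$. Choose integers $\ell_j\ge1$ so large that

$$
\sum_j\sum_{\ell\ge\ell_j}2d\ell\,N_jC_0\,2^{-\vartheta\ell/2}\le\varepsilon/2 \tag{2}
$$

and, by Lemma 1, so that

$$
M(g,J_0)\ge2^{\tau(g)/(2d)}\quad\text{whenever }\tau(g)\ge\ell_j . \tag{3}
$$

A *task* is a triple $(j,g,\ell)$ with $g\in\mathcal G_j$ and $\ell$ an integer in $[\ell_j,\tau(g)]$. It is *opened* at step $k'=\max\{\tau(g)-2d\ell,0\}$ and is *due* at step $k=\tau(g)-\ell$. Note that $0\le k-k'\le2d\ell$, and that $k'<k$ whenever $k>0$. Once $J_{k'}$ has been chosen, each task opened at step $k'$ marks all the $g$-bad cubes of generation $k$ in $J_{k'}$.

*Choice of the cubes.* At any moment, the *potential* of a cube $J$ is

$$
\sum_{B\subset J,\ B\text{ marked}}\left(\frac{\operatorname{side}B}{\operatorname{side}J}\right)^s .
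$$

A cube of potential less than $1$ is not itself marked. At step $k+1$ we choose as $J_{k+1}$ a child of $J_k$ of least potential, and then open the tasks of that step.

We claim that $J_k$ has potential less than $1$ at the end of step $k$, for every $k$.

First we bound the effect of the tasks opened at a step $k'$, assuming that $J_{k'}$ is unmarked when it is chosen. Each such task $(j,g,\ell)$ satisfies (1) with $J'=J_{k'}$. For $k'=0$ this follows from (3). For $k'>0$, the task $(j,g,2d\ell)$ is due at $k'$ and was opened earlier. Hence $J_{k'}$ is not $g$-bad, that is,

$$
M(g,J_{k'})\ge2^{2d\eta\ell}=2^{\ell/(2d)} .
$$

By Lemma 3, the task adds to the potential of $J_{k'}$ at most

$$
C_02^{-\vartheta\ell}\,2^{(m-s)2d\ell}\le C_02^{-\vartheta\ell/2}.
$$

For given $j$ and $\ell$, at most $2d\ell N_j$ tasks are opened at step $0$, and at most $N_j$ at any other step. By (2), the total added in one step is at most $\varepsilon/2$.

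The claim now follows by induction. After step $0$ the potential is less than $1/2+\varepsilon/2<1$. Suppose that $J_k$ has potential $\Phi<1$ after step $k$. Every marked cube in $J_k$ then lies in exactly one of its $2^m$ children, so their potentials add up to $2^s\Phi$. Thus $J_{k+1}$ has potential at most $2^{s-m}\Phi<1-\varepsilon$ when chosen. It is therefore unmarked, and the new tasks leave its potential below $1$.

*The limit point.* Let $p$ be the common point of the cubes $J_k$. No $J_k$ carries an initial mark, so $p$ lies in no ball of the cover, and $p\notin\Omega'$.

Now let $g\in\mathcal G_j$ and $z\in\mathbb Z^d\setminus\{0\}$. If $\tau(g)<\ell_j$, then $|gR(p)z|\ge1/\kappa(g)\ge2^{-\ell_j}$. Otherwise the task $(j,g,\ell_j)$ is due at $k=\tau(g)-\ell_j$, so $J_k$ is not $g$-bad. There is then $p'\in J_k$ with

$$
1\le|gR(p')z|\le\big(1+\kappa(g)\|R(p')-R(p)\|\big)|gR(p)z|\le(1+C2^{\ell_j})\,|gR(p)z| .
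$$

These lower bounds depend on $j$ but not on $g$ or $z$. Hence $p\in\Omega'$, a contradiction. □

## 4. Discretization of the problem (P)

List the points of $X\cap L_\delta$ in nondecreasing order of $F$, and let $y^1,y^2$ be the first two. These are the points sought in one iteration of the algorithm of Carrizosa and Puerto. Define

$$
\operatorname{err}_i(\delta,x^1)=F(y^i)-v(\mathrm P),\qquad i=1,2,
$$

with value $+\infty$ if the point does not exist. In particular, $\operatorname{err}_1=v(\mathrm P_\delta)-v(\mathrm P)$.

For $t>0$, the set $K_t$ is a convex body. By convexity, for $x^*\in S$,

$$
x^*+\theta(K_t-x^*)\subset K_{\theta t}\qquad(0<\theta\le1). \tag{4}
$$

Hence $\operatorname{vol}K_t\ge t^d\operatorname{vol}K_1$ for $t\le1$, and $\Psi(\delta)=O(\delta)$ for every problem.

A standard averaging argument shows that $\Psi$ limits every discretization.

**Theorem 2.** *Let $Y\subset\mathbb R^d$ satisfy $\limsup_{T\to\infty}(2T)^{-d}\operatorname{card}(Y\cap[-T,T]^d)\le\delta^{-d}$. Then*

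$$
\sup_{x^1\in\mathbb R^d}\ \inf\{F(x):x\in X\cap(x^1+Y)\}\ge v(\mathrm P)+\Psi(\delta).
$$

**Proof.** Let $0<t<\Psi(\delta)$, so that $\operatorname{vol}K_t<\delta^d$, and let $K_t\subset[-b,b]^d$. The mean of $\operatorname{card}(K_t\cap(x^1+Y))$ over $x^1\in[-T,T]^d$ is at most

$$
(2T)^{-d}\operatorname{card}(Y\cap[-T-b,T+b]^d)\operatorname{vol}K_t .
$$

This is less than $1$ for large $T$, so some translate of $Y$ misses $K_t$. □

The *eccentricity* $\operatorname{ecc}K$ of a convex body is its diameter divided by its minimal width. We call (P) *regular* if, for some $\beta\ge0$,

$$
\operatorname{ecc}K_t\asymp t^{-\beta}\qquad(0<t\le1).
$$

This requires neither smoothness nor a unique solution, and it does not restrict the directions in which $K_t$ is long or thin.

**Theorem 3.** *Let $\mathcal P$ be a countable family of regular problems in $\mathbb R^d$. There is a set $\Omega\subset SO(d)$, of full Hausdorff dimension in every nonempty open subset of $SO(d)$, with the following property. For each $R\in\Omega$ and each problem in $\mathcal P$ there are $c,C,\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$ and all $x^1\in\mathbb R^d$,*

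$$
0\le v(\mathrm P_\delta)-v(\mathrm P)\le\Psi(C\delta)
$$

*and*

$$
\Psi(c\delta)\le\operatorname{err}_2(\delta,x^1)\le\Psi(C\delta).
$$

**Proof.** Consider a problem in $\mathcal P$. By John's ellipsoid theorem, for each $k\ge0$ there are $g_k\in SL_d(\mathbb R)$ and $\rho_k>0$ such that $g_kK_{2^{-k}}$ contains a ball of radius $\rho_k$ and lies in a ball of radius $d\rho_k$. Then $\kappa(g_k)$ is within a factor $d$ of $\operatorname{ecc}K_{2^{-k}}$, so $\kappa(g_k)\asymp2^{\beta k}$.

If $\beta>0$, the set $\{g_k:k\ge0\}$ is lacunary. Let $\Omega$ be given by Theorem 1 for all the lacunary sets obtained from $\mathcal P$ in this way. If $\beta=0$, then $\operatorname{sv}(g_kR\mathbb Z^d)\ge1/\kappa(g_k)$ is bounded below for every $R$. So for each $R\in\Omega$ and each problem in $\mathcal P$ there is $\sigma>0$ with

$$
\operatorname{sv}(g_kR\mathbb Z^d)\ge\sigma\qquad\text{for all }k .
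$$

Let $t\in(2^{-k-1},2^{-k}]$ and $V(t)=(\operatorname{vol}K_t)^{1/d}$. By (4), $g_kK_t$ contains a ball of radius $\rho_k/2$ and lies in a ball of radius $d\rho_k$. In particular $V(t)\asymp\rho_k$, with constants depending only on $d$.

The set $g_kL_\delta$ is a translate of $\delta g_kR\mathbb Z^d$. If $\rho_k/2\ge3\mu\delta$, with $\mu$ as in Property 2, then $g_kK_t$ contains two disjoint closed balls of radius $\mu\delta$, and hence two points of $g_kL_\delta$. If $2d\rho_k<\sigma\delta$, it contains at most one.

Consequently there are $0<c\le C$ such that, for all $t\in(0,1]$, $\delta>0$ and $x^1$,

$$
V(t)\ge C\delta\ \Rightarrow\ \operatorname{err}_2\le t,\qquad\qquad V(t)<c\delta\ \Rightarrow\ \operatorname{err}_2>t .
$$

Let $\delta\le\delta_0=V(1)/C$. The values $t\in(0,1]$ with $V(t)\ge C\delta$ form a nonempty set with infimum $\Psi(C\delta)$, so $\operatorname{err}_1\le\operatorname{err}_2\le\Psi(C\delta)$. Every positive $t<\Psi(c\delta)$ satisfies $t\le1$ and $V(t)<c\delta$, so $\operatorname{err}_2\ge\Psi(c\delta)$. □

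A lower bound valid for every origin has to refer to the second point, since $x^1$ itself may be optimal.

## 5. Rate of convergence

We call (P) *semialgebraic* if $X$ and the graph of $F$ are finite Boolean combinations of sets defined by polynomial inequalities. It has *algebraic data* if the coefficients can be taken to be real algebraic numbers. By the Tarski–Seidenberg theorem, this is the case when $X$ and the graphs of $\phi$ and the $\gamma_i$ have such descriptions and the $a_i$ have algebraic coordinates.

The minimum is *sharp* if $F(x)-v(\mathrm P)\ge c|x-x^*|$ on $X$ for some $x^*\in S$ and $c>0$.

**Lemma 4.** *A semialgebraic problem is regular, and there is a rational $\lambda\in[0,d]$ such that $\operatorname{vol}K_t\asymp t^\lambda$ on $(0,1]$. Moreover, $\lambda=d$ if and only if the minimum is sharp.*

**Proof.** The diameter of $K_t$, its minimal width, and the largest volume of a simplex contained in it are positive nondecreasing functions of $t>0$. They are semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic, as $t\downarrow0$, to a positive multiple of a rational power of $t$ (see Bochnak, Coste and Roy, 1998). Since $\operatorname{ecc}K_t\ge1$, regularity follows.

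By John's theorem, $\operatorname{vol}K_t$ is comparable to the volume of the largest simplex. This gives $\lambda$, and monotonicity and (4) give $0\le\lambda\le d$.

Finally, by (4), the convex bodies $(K_t-x^*)/t$ increase as $t$ decreases, and for $t\le1$ they all contain a fixed ball. Their volumes are therefore bounded if and only if their union is bounded. The first condition means $\lambda=d$, and the second means that the minimum is sharp. □

**Theorem 4.** *For every $d\ge2$ there is a set $\Omega\subset SO(d)$, of full Hausdorff dimension in every nonempty open subset, such that the following holds for every $R\in\Omega$ and every problem* (P) *in $\mathbb R^d$ with algebraic data.*

*a) If $\lambda>0$, there are $c,C,\delta_0>0$, depending on* (P) *and $R$, such that for $0<\delta\le\delta_0$,*

$$
c\,\delta^{d/\lambda}\le\sup_{x^1}\big(v(\mathrm P_\delta)-v(\mathrm P)\big)\le C\delta^{d/\lambda}.
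$$

*The same two bounds hold for $\operatorname{err}_2(\delta,x^1)$ at every origin $x^1$.*

*b) If $\lambda=0$, then $v(\mathrm P_\delta)=v(\mathrm P)$ for all sufficiently small $\delta$ and all origins.*

**Proof.** There are only countably many pairs $(X,F)$ with algebraic data, and they are regular by Lemma 4. Let $\Omega$ be given by Theorem 3 for this family. For small $\delta$ we have $\Psi(\delta)\asymp\delta^{d/\lambda}$ if $\lambda>0$, and $\Psi(\delta)=0$ if $\lambda=0$. The assertions follow from Theorem 3 and from Theorem 2 with $Y=\delta R\mathbb Z^d$. □

The statement of Carrizosa and Puerto about accumulation points also acquires a rate.

**Corollary 1.** *In case a) of Theorem 4, there is $\zeta>0$ with $\max_{x\in K_t}\operatorname{dist}(x,S)=O(t^\zeta)$ as $t\downarrow0$. For any such $\zeta$, every optimal solution $x^\delta$ of $(\mathrm P_\delta)$ satisfies $\operatorname{dist}(x^\delta,S)=O(\delta^{\zeta d/\lambda})$, uniformly in the origin.*

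**Proof.** The maximum is a semialgebraic function of $t$, and it tends to $0$ by compactness. This gives $\zeta$. By Theorem 4, $x^\delta\in K_t$ for $t=C\delta^{d/\lambda}$. □

## 6. Some examples

**Example 1 (the gain in order).** Take one demand point at $0$, the Euclidean norm, and $X=\{x:|x-2e_d|\le1\}$, so that $F(x)=|x|$ and $S=\{e_d\}$. Write $x=(y,1+s)$ with $y\in\mathbb R^{d-1}$. For $0<t\le1$,

$$
\{t/4\le s\le t/2,\ |y|^2\le t/4\}\subset K_t\subset\{0\le s\le t,\ |y|^2\le2t\}. \tag{5}
$$

Hence $\lambda=(d+1)/2$, and the orientations of Theorem 4 give an error $O(\delta^{2d/(d+1)})$. In the plane this is $O(\delta^{4/3})$.

For the grid parallel to the axes, (5) shows that $K_t$ fits between two layers of nodes whenever $t<\delta\le1$. The worst error over all origins is then at least $\delta$. The same happens for any orientation $R$ if the problem is rotated by $R$. Thus no orientation serves all semialgebraic problems with arbitrary real coefficients, and countability cannot be omitted from Theorem 3.

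**Example 2 (almost every orientation fails).** Keep the problem of Example 1, and let $\nu=R^{-1}e_d$. The series $\sum1/(q\log q)$ diverges. By Khintchine's theorem (see Cassels, 1957), for almost every $R$ there are therefore infinitely many $z=(z',q)\in\mathbb Z^{d-1}\times\mathbb N$ with

$$
\max_{i<d}|z_i-q\nu_i/\nu_d|\le\varepsilon_q:=(q\log q)^{-1/(d-1)} .
$$

Then $Rz$ is within $\sqrt d\,\varepsilon_q$ of $(q/\nu_d)e_d$. Put $t=\varepsilon_q^2/q^2$. By (5), the form $\langle Rz,\cdot\rangle$ varies on $K_t$ by at most $C(\varepsilon_q\sqrt t+qt)=2C\varepsilon_q^2/q$, where $C$ depends only on $R$ and $d$.

On $L_\delta$ this form takes its values in a translate of $\delta\mathbb Z$. So for $\delta=3C\varepsilon_q^2/q$ and a suitable origin, the grid misses $K_t$. Since

$$
t^{(d+1)/2}\delta^{-d}\asymp\big(q\,\varepsilon_q^{d-1}\big)^{-1}=\log q\asymp\log(1/\delta),
$$

we obtain, for almost every $R$ and along a sequence $\delta\to0$,

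$$
\sup_{x^1}\big(v(\mathrm P_\delta)-v(\mathrm P)\big)\ge c\,\delta^{2d/(d+1)}\big(\log(1/\delta)\big)^{2/(d+1)} .
$$

The set $\Omega$ of Theorem 4 thus has Haar measure zero.

**Example 3 (regularity cannot be omitted).** Let $X=[-\frac12,\frac12]^2$, with demand points $(-1,0),(1,0),(0,-1),(0,1)$ and the $\ell_\infty$ norm. On $X$ the four distances are $1+x_1$, $1-x_1$, $1+x_2$ and $1-x_2$.

Choose rectangles $X\supset A_1\supset A_2\supset\cdots$ centred at $0$ so that, for all integers $0\le i<N$, one of them has side ratio $N$ and its long side at angle $\pi i/N$. Let $\|\cdot\|_{(k)}$ be the norm with unit ball $A_k$. For $u\in\mathbb R^4_+$, with $\bar u=u_1+\dots+u_4$, put

$$
\phi(u)=\bar u+\sum_k t_k\max\Big\{0,\ \tfrac12\|(u_1-u_2,u_3-u_4)\|_{(k)}-\tfrac14\bar u\Big\},
$$

and extend $\phi$ to $\mathbb R^4$ by taking absolute values of the coordinates. Let the weights $t_k>0$ decrease so fast that the series is $\frac12$-Lipschitz for the $\ell_1$ norm and $\sum_{i>k}t_i\max_X\|\cdot\|_{(i)}\le t_k$ for all $k$. Then $\phi$ is a nondecreasing norm, and on $X$

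$$
F(x)=4+\sum_kt_k\max\{0,\|x\|_{(k)}-1\},\qquad A_k\subset K_{t_k}\subset2A_k .
$$

Given $R$ and $N$, take $A_k$ with sides $h$ and $Nh$ whose long side makes an angle at most $\pi/(2N)$ with a grid axis. The width of $2A_k$ across that axis is at most $(2+\pi)h<6h$. For $\delta=6h$ and a suitable origin, the grid therefore misses $K_{t_k}$, and

$$
v(\mathrm P_\delta)-v(\mathrm P)>t_k\ge\Psi(\sqrt N\,\delta/6).
$$

Since $\delta\to0$ as $N\to\infty$, no orientation satisfies the conclusion of Theorem 3 for this problem.

## 7. Conclusions

For convex single-facility problems with algebraic data and a full-dimensional feasible set, one fixed orientation of the cubic grid gives the best order of error that a discretization of the same density can guarantee uniformly in its origin. The same holds, up to a constant factor in the mesh, for any countable family of regular problems.

These rates apply to the algorithm of Carrizosa and Puerto when its square grid is refined without being reoriented and each discretized problem is solved exactly. The orientation is obtained as the limit of a nested construction. We give no closed form for it and no numerical values for the constants.

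## References

An, J., Guan, L., and Kleinbock, D. (2015), "Bounded orbits of diagonalizable flows on $SL_3(\mathbb R)/SL_3(\mathbb Z)$", *International Mathematics Research Notices* 2015, 13623–13652.

Badziahin, D., Pollington, A., and Velani, S. (2011), "On a problem in simultaneous Diophantine approximation: Schmidt's conjecture", *Annals of Mathematics* 174, 1837–1883.

Bárány, I. (2007), "The chance that a convex body is lattice-point free: A relative of Buffon's needle problem", *Random Structures & Algorithms* 30, 414–426.

Beresnevich, V. (2015), "Badly approximable points on manifolds", *Inventiones Mathematicae* 202, 1199–1240.

Beresnevich, V., Nesharim, E., and Yang, L. (2021), "Bad(w) is hyperplane absolute winning", *Geometric and Functional Analysis* 31, 1–33.

Bernik, V., Kleinbock, D., and Margulis, G.A. (2001), "Khintchine-type theorems on manifolds: The convergence case for standard and multiplicative versions", *International Mathematics Research Notices* 2001, 453–486.

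Bochnak, J., Coste, M., and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer, Berlin.

Broderick, R., Fishman, L., and Kleinbock, D. (2011), "Schmidt's game, fractals, and orbits of toral endomorphisms", *Ergodic Theory and Dynamical Systems* 31, 1095–1107.

Carrizosa, E.J., and Puerto, J. (1995), "A discretizing algorithm for location problems", *European Journal of Operational Research* 80, 166–174.

Cassels, J.W.S. (1957), *An Introduction to Diophantine Approximation*, Cambridge University Press, Cambridge.

Fishman, L., Simmons, D., and Urbański, M. (2018), "Diophantine approximation and the geometry of limit sets in Gromov hyperbolic metric spaces", *Memoirs of the American Mathematical Society* 254.

Harbuzova, A., Ordentlich, O., and Polyanskiy, Y. (2026), "Price of metric universality in vector quantization is at most 0.11 bit", arXiv:2602.05790.

Kleinbock, D., and Margulis, G.A. (1996), "Bounded orbits of nonquasiunipotent flows on homogeneous spaces", *American Mathematical Society Translations, Series 2* 171, 141–172.

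Kleinbock, D., and Margulis, G.A. (1998), "Flows on homogeneous spaces and Diophantine approximation on manifolds", *Annals of Mathematics* 148, 339–360.

Letwin, B., Reis, V., and Rothvoss, T. (2026), "Strongly log-concave measures and lattices", arXiv:2610.29238.

Peres, Y., and Schlag, W. (2010), "Two Erdős problems on lacunary sequences: Chromatic number and Diophantine approximation", *Bulletin of the London Mathematical Society* 42, 295–300.

Reis, V., and Rothvoss, T. (2023), "The subspace flatness conjecture and faster integer programming", arXiv:2303.14605.

Schmidt, W.M. (1966), "On badly approximable numbers and certain games", *Transactions of the American Mathematical Society* 123, 178–199.
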